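\documentclass[journal, twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\m}{\mathsf{m}}

\begin{document}

\title{The Entropy Power Inequality for Log-Supermodular Pairs of Real Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Shannon's entropy power inequality is shown to hold, with the marginal entropies and no correction term, for two dependent real random variables that have finite variances and a log-supermodular joint density. When the marginal entropies are finite, equality occurs only for independent Gaussians. For a smooth positive interaction kernel, log-supermodularity is also necessary if the inequality is to survive every separate reweighting of the two variables. Neither Stam's inequality nor the sharp Young inequality extends to this setting. The proof uses transport from the Gaussian to obtain the inequality up to a mutual information, which is then removed by localization.
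\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hannon's} entropy power inequality (EPI)~\cite{Shannon48} asserts that independent real random variables with densities and finite variances satisfy
\begin{equation}\label{epi}
N(X+Y)\geq N(X)+N(Y),
\end{equation}
where $N(X)=e^{2h(X)}/(2\pi e)$. It was derived from an inequality for Fisher information by Stam~\cite{Stam59}, from the sharp Young inequality by Lieb~\cite{Lieb78}, and from an inequality for the minimum mean-squared error (MMSE) by Verd\'u and Guo~\cite{VerduGuo06}. Rioul~\cite{Rioul17} proved it by writing $X$ and $Y$ as increasing functions of two Gaussians and rotating these Gaussians.

For jointly Gaussian variables, \eqref{epi} only requires a nonnegative correlation. This raises the question of which kind of positive dependence can replace independence in general. A joint density $p$ on $\R^2$ is \emph{log-supermodular} if
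\begin{equation}\label{lsm}
D_p:=p(x,y)\,p(x',y')-p(x,y')\,p(x',y)\geq 0
\end{equation}
for almost all $x<x'$ and $y<y'$. This is also known as total positivity of order two, or the FKG condition~\cite{FKG71,KarlinRinott80}. It holds for the input and output of an additive channel with log-concave noise, whatever the input density. It also holds for two order statistics of an i.i.d.\ sample with a density, and for any two coordinates of a ferromagnetic system of continuous spins~\cite{KarlinRinott80}.

Earlier EPIs for a given dependent pair are mainly of two kinds:
\begin{itemize}
\item Takano~\cite{Takano96}, Johnson~\cite{Johnson04} and Rioul~\cite{Rioul11} impose conditions on the scores or mutual informations of all Gaussian perturbations of the pair. Such conditions are difficult to read from the density.
\item Other results weaken the right-hand side. Johnson's inequality~\cite{Johnson04} has $N(X|Y)+N(Y|X)$ there, and so loses the factor $e^{-2I(X;Y)}$. The closest work is that of Madiman, Melbourne and Roberto~\cite{MMR25}, who prove an EPI with conditional entropies for random vectors having a log-supermodular joint density.
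\end{itemize}
In different directions, Carlen and Soffer~\cite{CarlenSoffer91} study entropy production for dependent block sums, and Aras and Courtade~\cite{ArasCourtade22} bound the largest entropy of $X+Y$ over couplings with constrained mutual information.

We show that for log-supermodular pairs nothing needs to be lost.

\begin{theorem}[EPI for dependent variables]
Let $X,Y$ be real random variables with finite variances and a log-supermodular joint density. Then
\begin{equation}\tag{\ref{epi}}
N(X+Y)\geq N(X)+N(Y).
\end{equation}
If $h(X)$ and $h(Y)$ are finite, equality holds if and only if $X$ and $Y$ are independent and Gaussian.
\end{theorem}

Finite variances ensure that all entropies exist in $[-\infty,\infty)$~\cite[Appendix~A]{Rioul17}. Throughout, $S=X+Y$, $0<\lambda<1$, $\bl=1-\lambda$, and $H(\lambda)=-\lambda\log\lambda-\bl\log\bl$. When the entropies are finite, define the \emph{deficit}
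\begin{equation}\label{deficit}
\delta(p)=h(S)-\lambda h(X)-\bl h(Y)-\tfrac12H(\lambda).
\end{equation}
Since $\log(a+b)=\max_\lambda\{\lambda\log a+\bl\log b+H(\lambda)\}$, inequality~\eqref{epi} is equivalent to $\delta(p)\geq0$ for all $\lambda$. This is Lieb's form of the EPI~\cite{Lieb78}.

The inequalities of Stam and Young are both false for log-supermodular pairs. Moreover, \eqref{epi} can be almost tight for pairs with correlation close to one, and it fails under the weaker assumption that $Y$ is stochastically increasing in $X$. Examples are given in Appendix~\ref{B}.

The proof has two steps. First, the argument of~\cite{Rioul17}, applied to the Kn\"othe map of the \emph{pair}, gives $\delta\geq-I(X;Y)$. Second, we show that noisy observations of
\begin{equation}\label{UV}
U=X+\lambda\,\E(Y|X),\qquad V=Y+\bl\,\E(X|Y),
\end{equation}
taken in the right proportions, do not increase the deficit on average, to leading order in their strength. Repeating them concentrates the law near a point, where $I(X;Y)$ is negligible. Conditioning by small linear tilts is borrowed from Eldan's stochastic localization~\cite{Eldan13,ChenEldan22} and from the perturbation method of Gohari and Anantharam~\cite{GohariAnantharam12}. The new ingredient is the MMSE inequality for~\eqref{UV} in Lemma~\ref{key}.

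Section~\ref{conseq} proves a converse and derives a refinement that is exact for all positively correlated Gaussians, a version for vectors, and a many-summand version for hierarchical interactions.

\section{From Independent Gaussians to a Dependent Pair}

We begin with a classical property of condition~\eqref{lsm}. Write $p_X,p_Y,p_S$ for the densities of $X,Y,S$.

\begin{lemma}\label{mono}
Let $p$ be log-supermodular, and let $a$ be nondecreasing with $\E|a(Y)|<\infty$. Then $\alpha(x)=\E(a(Y)|X=x)$ has a nondecreasing version. The same holds with $X$ and $Y$ exchanged.
\end{lemma}

\begin{proof}
For almost all $x<x'$ at which $p_X$ is positive,
\begin{multline}\label{reg}
p_X(x)\,p_X(x')\bigl(\alpha(x')-\alpha(x)\bigr)\\
=\iint_{y<y'}\bigl(a(y')-a(y)\bigr)D_p\,\mathrm{d}y\,\mathrm{d}y'\geq0 .
\end{multline}
Condition~\eqref{lsm} is symmetric in the two variables.
\end{proof}

Fix $R>0$ and a smooth, positive function $K$ on the square $[-R,R]^2$ such that, for some constant $L$,
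\begin{equation}\label{K}
0\leq \frac{\partial^2\log K}{\partial x\,\partial y}\leq L .
\end{equation}
Let $\mathcal{P}_K$ be the set of probability densities on this square of the form
\begin{equation*}
p(x,y)=f(x)\,g(y)\,K(x,y),
\end{equation*}
with $f,g$ smooth and positive on $[-R,R]$. They are all log-supermodular and have finite entropies. By Appendix~\ref{A}, it is enough to prove~\eqref{epi} for such densities. Set
\begin{equation*}
v(p)=\Var X+\Var Y\leq 2R^2 .
\end{equation*}

\begin{lemma}\label{transport}
Every $p\in\mathcal{P}_K$ satisfies
\begin{equation}\label{base}
\delta(p)\geq -I(X;Y)\geq-\tfrac12L\,v(p).
\end{equation}
\end{lemma}

\begin{proof}
Let $X^*,Y^*$ be independent standard Gaussians with distribution function $\Gamma$. The Kn\"othe map~\cite{Knothe57} realizes the pair as $X=\Phi(X^*)$, $Y=\Psi(X^*,Y^*)$, where
\begin{align*}
\Phi(x^*)&=F_X^{-1}\bigl(\Gamma(x^*)\bigr),\\
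\Psi(x^*,y^*)&=F_{Y|X}^{-1}\bigl(\Gamma(y^*)\,\big|\,\Phi(x^*)\bigr),
\end{align*}
and $F$ denotes distribution functions. These maps are smooth with bounded first derivatives. The derivatives $\Phi'$ and $\partial_2\Psi$ lie between positive constant multiples of $\Gamma'(x^*)$ and $\Gamma'(y^*)$, respectively, so all the logarithms below are integrable. A change of variable gives
\begin{equation}\label{cv}
\begin{split}
h(X)&=h(X^*)+\E\log\Phi',\\
h(Y|X)&=h(Y^*)+\E\log\partial_2\Psi .
\end{split}
\end{equation}
By Lemma~\ref{mono} applied to indicators of half-lines, $F_{Y|X}(y|x)$ is nonincreasing in $x$. Hence the off-diagonal entry of the Jacobian matrix satisfies $\partial_1\Psi\geq0$.

Now rotate as in~\cite{Rioul17}:
\begin{equation*}
X^*=\sqrt\lambda\,\tilde X-\sqrt{\bl}\,\tilde Y,\qquad
Y^*=\sqrt{\bl}\,\tilde X+\sqrt\lambda\,\tilde Y,
\end{equation*}
with $\tilde X,\tilde Y$ independent standard Gaussians. Then $S=\Theta_{\tilde Y}(\tilde X)$, where the derivative of $\Theta_{\tilde y}$ is
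\begin{equation*}
\Theta'=\sqrt\lambda\,(\Phi'+\partial_1\Psi)+\sqrt{\bl}\,\partial_2\Psi
\geq\lambda\frac{\Phi'}{\sqrt\lambda}+\bl\frac{\partial_2\Psi}{\sqrt{\bl}}>0 .
\end{equation*}
By concavity of the logarithm and~\eqref{cv},
\begin{align*}
h(S)\geq h(S|\tilde Y)&=h(\tilde X)+\E\log\Theta'\\
&\geq\lambda h(X)+\bl h(Y|X)+\tfrac12H(\lambda).
\end{align*}
Thus $\delta(p)\geq-\bl I(X;Y)\geq -I(X;Y)$.

For the second inequality, bound $I(X;Y)$ by the symmetrized divergence between $p$ and $p_Xp_Y$. Functions of a single variable integrate to zero against $p-p_Xp_Y$. Therefore, with $(X',Y')$ an independent copy of $(X,Y)$,
\begin{align*}
I(X;Y)&\leq\iint(p-p_Xp_Y)\log K\\
&=\frac12\,\E\log\frac{K(X,Y)K(X',Y')}{K(X,Y')K(X',Y)}\\
&\leq\frac L2\,\E\bigl\{|X-X'|\,|Y-Y'|\bigr\}\leq\frac L2\,v(p),
\end{align*}
where the last line uses~\eqref{K}.
\end{proof}

Note that $L$ does not depend on $f$ or $g$.

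\section{Observing the Pair Without Increasing the Deficit}

For square-integrable $A$, write $\m(A|T)=\E\Var(A|T)$ for the MMSE of $A$ given $T$, and put
\begin{equation}\label{Delta}
\Delta(A)=\lambda\,\m(A|X)+\bl\,\m(A|Y)-\m(A|S).
\end{equation}
This quadratic form measures the effect on the deficit of a weak binary observation of $A$.

\begin{lemma}\label{split}
Let $p$ have finite variances and finite $h(X)$, $h(Y)$, $h(S)$. Let $A=\varphi(X,Y)$ with $\E A=0$ and $|\varphi|\leq M$, and let $0<\eps<1/M$. Then the densities $p_\pm=p\,(1\pm\eps\varphi)$ have finite deficits, and
\begin{equation}\label{splitineq}
\frac{\delta(p_+)+\delta(p_-)}2\leq\delta(p)-\frac{\eps^2}2\Delta(A)+\eps^4M^4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be one of $X,Y,S$, and let $A_T=\E(A|T)$. Passing from $p$ to $p_\pm$ multiplies the density of $T$ by $1\pm\eps A_T$. The new entropies $h_\pm(T)$ are thus finite, and
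\begin{equation*}
h(T)-\frac{h_+(T)+h_-(T)}2=\E\,\omega(\eps A_T),
\end{equation*}
where
\begin{equation*}
\omega(t)=\frac12\sum_\pm(1\pm t)\log(1\pm t)=\sum_{j\geq1}\frac{t^{2j}}{2j(2j-1)} .
\end{equation*}
For $|t|\leq1$ we have $t^2/2\leq\omega(t)\leq t^2/2+t^4$. Use the lower bound for $T=S$ and the upper bound for $T=X,Y$. The claim follows from $\E A_T^2=\E A^2-\m(A|T)$.
\end{proof}

To remain in $\mathcal{P}_K$ we observe functions of $X$ alone or of $Y$ alone. The next lemma provides suitable ones. Write
\begin{equation*}
\hat X=\E(X|Y),\qquad \hat Y=\E(Y|X),
\end{equation*}
so that $U=X+\lambda\hat Y$ is a function of $X$, and $V=Y+\bl\hat X$ is a function of $Y$.

\begin{lemma}\label{key}
If $p$ is log-supermodular with finite variances, then
\begin{equation}\label{keyineq}
\bl\,\Delta(U)+\lambda\,\Delta(V)\geq\lambda^2\bl^2\,\m(\hat Y|Y)+\lambda^3\,\m(\hat Y|S)\geq0 .
\end{equation}
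\end{lemma}

For independent variables this reduces to $\m(X|S)\leq\bl^2\Var X+\lambda^2\Var Y$, a linear-estimation bound of the kind underlying the MMSE proofs of the EPI~\cite{VerduGuo06,Rioul11}.

\begin{proof}
Since $\m(U|X)=\m(V|Y)=0$, the left side of~\eqref{keyineq} equals
\begin{equation}\label{lhs}
\bl^2\m(U|Y)+\lambda^2\m(V|X)-\bl\,\m(U|S)-\lambda\,\m(V|S).
\end{equation}
We compare both halves with the second moment of
\begin{equation*}
W=\bl\,(X-\hat X)-\lambda\,(Y-\hat Y).
\end{equation*}

Let $c=-\E\{(X-\hat X)(Y-\hat Y)\}$, so that
\begin{equation*}
\E W^2=\bl^2\m(X|Y)+\lambda^2\m(Y|X)+2\lambda\bl c .
\end{equation*}
Because $X-\hat X$ is orthogonal to every function of $Y$, we have $c=\E\{(X-\hat X)\hat Y\}=\E\Cov(X,\hat Y|Y)$. Symmetrically, $c=\E\Cov(Y,\hat X|X)$. Therefore
\begin{align*}
\m(U|Y)&=\m(X|Y)+2\lambda c+\lambda^2\m(\hat Y|Y),\\
\m(V|X)&=\m(Y|X)+2\bl c+\bl^2\m(\hat X|X).
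\end{align*}
As $\bl^2\lambda+\lambda^2\bl=\lambda\bl$, the terms in $c$ match exactly, and
\begin{equation}\label{half1}
\bl^2\m(U|Y)+\lambda^2\m(V|X)\geq\E W^2+\lambda^2\bl^2\m(\hat Y|Y).
\end{equation}

Next, $\bl X-\lambda Y=X-\lambda S=\bl S-Y$ gives two expressions for $W$:
\begin{equation}\label{two}
W=U-\bl\hat X-\lambda S=-V+\lambda\hat Y+\bl S .
\end{equation}
Given $S=s$, we have $Y=s-X$. By Lemma~\ref{mono}, each of $U$, $-\hat X$, $-V$ and $\hat Y$ is then a nondecreasing function of $X$. Any two of them therefore have a nonnegative conditional covariance given $S$. Applying this to the two expressions in~\eqref{two} yields
\begin{align*}
\m(W|S)&\geq\m(U|S),\\
\m(W|S)&\geq\m(V|S)+\lambda^2\m(\hat Y|S).
\end{align*}
Average these with weights $\bl$ and $\lambda$, and use $\E W^2\geq\m(W|S)$:
\begin{equation}\label{half2}
\E W^2\geq\bl\,\m(U|S)+\lambda\,\m(V|S)+\lambda^3\m(\hat Y|S).
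\end{equation}
Inserting~\eqref{half1} and~\eqref{half2} into~\eqref{lhs} proves~\eqref{keyineq}.
\end{proof}

\section{Proof of the Entropy Power Inequality}

Fix $\lambda$ and $K$, and let $p\in\mathcal{P}_K$. The functions $U-\E U$ of $x$ and $V-\E V$ of $y$ are smooth and bounded by $M=4R$. For $0<\eps<1/M$, define a random density
\begin{equation*}
q=\begin{cases}
p\,\bigl(1\pm\eps(U-\E U)\bigr)&\text{with probability $\bl/2$ each,}\\
p\,\bigl(1\pm\eps(V-\E V)\bigr)&\text{with probability $\lambda/2$ each.}
\end{cases}
\end{equation*}
All four values belong to $\mathcal{P}_K$. Write $\langle\cdot\rangle$ for the average over them. Lemmas~\ref{split} and~\ref{key} give
\begin{equation}\label{d1}
\langle\delta(q)\rangle\leq\delta(p)+\eps^4M^4 .
\end{equation}

The variances, in contrast, decrease at order $\eps^2$. Averaged over the two signs, the tilt by $U$ lowers $\Var X$ by $\eps^2\Cov(X,U)^2$ and does not raise $\Var Y$. By Lemma~\ref{mono},
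\begin{equation*}
\Cov(X,U)=\Var X+\lambda\Cov(X,\hat Y)\geq\Var X .
\end{equation*}
The tilt by $V$ acts on $Y$ in the same way. Hence
\begin{align}
\langle v(q)\rangle&\leq v(p)-\eps^2\bigl(\bl\,(\Var X)^2+\lambda\,(\Var Y)^2\bigr)\notag\\
&\leq v(p)-\eps^2\lambda\bl\,v(p)^2 ,\label{d2}
\end{align}
the last step being the Cauchy--Schwarz inequality.

For $\eta>0$, let
\begin{equation*}
d_\eta=\inf_{p\in\mathcal{P}_K}\bigl\{\delta(p)+\eta\,v(p)\bigr\}.
\end{equation*}
This is finite by Lemma~\ref{transport}. Since $q\in\mathcal{P}_K$, inequalities~\eqref{d1} and~\eqref{d2} show that every $p\in\mathcal{P}_K$ satisfies
\begin{equation*}
d_\eta\leq\delta(p)+\eta\,v(p)-\eta\,\eps^2\lambda\bl\,v(p)^2+\eps^4M^4 .
\end{equation*}
Along a minimizing sequence $(p_j)$ this gives
\begin{equation*}
\eta\,\lambda\bl\,\limsup_{j\to\infty}v(p_j)^2\leq\eps^2M^4 .
\end{equation*}
As $\eps$ can be arbitrarily small, $v(p_j)\to0$. Lemma~\ref{transport} now yields
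\begin{equation*}
d_\eta=\lim_{j\to\infty}\delta(p_j)\geq-\tfrac12L\lim_{j\to\infty}v(p_j)=0 .
\end{equation*}
Thus $\delta(p)\geq-\eta\,v(p)$ for all $p\in\mathcal{P}_K$ and all $\eta>0$, so that $\delta(p)\geq0$. Since $\lambda$ was arbitrary, \eqref{epi} holds on $\mathcal{P}_K$. Appendix~\ref{A} extends it to all densities in the Theorem.

\section{The Case of Equality}

Independent Gaussians give equality. Conversely, suppose that $h(X),h(Y)$ are finite and that equality holds in~\eqref{epi}. Then $\delta(p)=0$ for $\lambda=N(X)/N(S)$. We fix this $\lambda$.

Let $A$ be a bounded, centered function of $X$ alone or of $Y$ alone. The densities $p_\pm$ of Lemma~\ref{split} are log-supermodular, so $\delta(p_\pm)\geq0$. Dividing~\eqref{splitineq} by $\eps^2$ and letting $\eps\to0$ gives $\Delta(A)\leq0$. The form $\Delta$ is continuous in $L^2$ and ignores additive constants. Hence $\Delta(U)\leq0$ and $\Delta(V)\leq0$, and Lemma~\ref{key} forces
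\begin{equation*}
\m(\hat Y|Y)=\m(\hat Y|S)=0 .
\end{equation*}
So $\hat Y$ is almost surely a function of each of $X$, $Y$ and $S$ separately.

Write $\hat Y=\alpha(X)=\beta(Y)$. The set of $(x,y)$ at which $\alpha(x)=\beta(y)$ and this common value is not an atom of $\hat Y$ is null for $p_Xp_Y$. It is therefore null for $p$, and $\hat Y$ is purely atomic. Choose an atom $t$ and let $B=\{\hat Y=t\}$. For almost all $x<x'$ in $\{\alpha=t\}$, identity~\eqref{reg} with $a(y)=y$ shows that $D_p=0$ almost everywhere. This means that $p(x,\cdot)$ and $p(x',\cdot)$ are proportional. Thus $X$ and $Y$ are independent given $B$.

Suppose that $\P(B)<1$. The conditional densities $p_B$ and $p_{B^c}$ are log-supermodular, being $p$ times a function of $x$. Since $B$ is determined by each of $X,Y,S$, its binary entropy cancels in~\eqref{deficit}:
\begin{equation*}
0=\delta(p)=\P(B)\,\delta(p_B)+\P(B^c)\,\delta(p_{B^c}).
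\end{equation*}
Both terms are nonnegative, so $\delta(p_B)=0$. For independent variables with finite variances and entropies, equality in the EPI implies that both are Gaussian~\cite{CarlenSoffer91,GavalakisKontoyiannis25}. But given $B$, the variable $X$ avoids the set $\{\alpha\neq t\}$, which has positive Lebesgue measure. This is a contradiction.

Hence $\P(B)=1$. The variables are independent, and by the same classical result they are Gaussian. The Theorem is proved.\hfill\qedsymbol

\section{A Converse and Three Consequences}\label{conseq}

We first show that, among smooth positive interactions, the hypothesis cannot be weakened without restricting $f$ and $g$.

\begin{proposition}
Let $K$ be a positive $C^2$ function on $\R^2$. Inequality~\eqref{epi} holds for every density of the form $f(x)g(y)K(x,y)$ with finite variances if and only if $\partial^2\log K/\partial x\partial y\geq0$ everywhere.
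\end{proposition}

\begin{proof}
Sufficiency is the Theorem. For necessity, suppose that the mixed derivative equals $-a<0$ at some point, which we move to the origin. Up to factors depending on one variable, $K=e^{xy\,r(x,y)}$ with $r$ continuous and $r(0,0)=-a$.

Let $\gamma$ be the standard Gaussian density and $\gamma_2=\gamma(x)\gamma(y)$. Rescaling both variables by a common factor does not affect~\eqref{epi}. We may therefore test it on the density $p$ proportional to $w\gamma_2$, where
\begin{equation*}
w=e^{\sigma^2xy\,r(\sigma x,\sigma y)}\,\mathbf{1}\{|x|,|y|\leq\sigma^{-1/2}\}.
\end{equation*}
As $\sigma\to0$, dominated convergence gives $w=1-a\sigma^2xy+o(\sigma^2)$ in $L^2(\gamma_2)$. Hence $\E XY=-a\sigma^2+o(\sigma^2)$ and $D(p\|\gamma_2)\leq\chi^2(p\|\gamma_2)=O(\sigma^4)$. Now $N(S)\leq\E S^2$, while
\begin{equation*}
N(X)=e^{\E X^2-1-2D(p_X\|\gamma)}\geq\E X^2-2D(p\|\gamma_2),
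\end{equation*}
and likewise for $Y$. It follows that
\begin{equation*}
N(S)-N(X)-N(Y)\leq-2a\sigma^2+o(\sigma^2),
\end{equation*}
which is negative for small $\sigma$.
\end{proof}

A lower bound on the interaction produces a gain. Write $N(Y|X)=e^{2h(Y|X)}/(2\pi e)$. Averaging the linear form $\delta\geq0$ and then optimizing over $\lambda$ shows that~\eqref{epi} also holds for finite conditional entropies given a variable $T$, provided the conditional densities given $T$ are log-supermodular.

\begin{corollary}
Let $X,Y$ be real, with finite variances and finite joint entropy. If $p(x,y)e^{-\kappa xy}$ satisfies~\eqref{lsm} for some $\kappa>0$, then
\begin{equation}\label{kappa}
N(X+Y)\geq N(X)+N(Y)+2\kappa\,N(X)\,N(Y|X).
\end{equation}
\end{corollary}

\begin{proof}
Let $T=S+G$, with $G$ an independent centered Gaussian of variance $1/\kappa$. Given $T=t$, the density of $(X,Y)$ is proportional to $p(x,y)e^{-\kappa(x+y-t)^2/2}$, which is log-supermodular. Hence
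\begin{equation*}
N(S|T)\geq N(X|T)+N(Y|T).
\end{equation*}
Multiply by $e^{2I(S;T)}$. The left side becomes $N(S)$. The first term on the right becomes
\begin{align*}
N(X)\,e^{2I(S;T)-2I(X;T)}&=N(X)\,\kappa N(Y+G|X)\\
&\geq N(X)\bigl(1+\kappa N(Y|X)\bigr),
\end{align*}
by the classical conditional EPI. The second term is treated symmetrically, and $N(Y)N(X|Y)=N(X)N(Y|X)$.
\end{proof}

For a Gaussian pair with correlation $0<\rho<1$, one can take $\kappa=\rho/((1-\rho^2)\sigma_X\sigma_Y)$. The last term in~\eqref{kappa} is then $2\Cov(X,Y)$, and equality holds.

For vectors we write $X^{i-1}=(X_1,\ldots,X_{i-1})$.

\begin{corollary}\label{vec}
Let $X,Y\in\R^n$ have finite second moments and finite joint entropy. Suppose that each $(X_i,Y_i)$ has a log-supermodular conditional density given $T_i=(X^{i-1},Y^{i-1})$. Then
\begin{equation*}
e^{\frac2nh(X+Y)}\geq e^{\frac2n\sum_ih(X_i|T_i)}+e^{\frac2n\sum_ih(Y_i|T_i)} .
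\end{equation*}
\end{corollary}

\begin{proof}
The chain rule gives $h(X+Y)\geq\sum_ih(X_i+Y_i|T_i)$. Apply $\delta\geq0$ to each term with the same $\lambda$, and optimize over $\lambda$.
\end{proof}

For independent vectors this is Shannon's inequality in $\R^n$. The hypothesis also holds when the joint density is log-supermodular on $\R^{2n}$, since that property passes to marginals and conditionals~\cite{KarlinRinott80}. The two sums are at least $h(X|Y)$ and $h(Y|X)$. For $n\geq2$ they cannot in general be replaced by $h(X)$ and $h(Y)$; see Appendix~\ref{B}.

Finally, the Theorem can be iterated for interactions of Curie--Weiss or Dyson type. Write $x_A=\sum_{i\in A}x_i$.

\begin{corollary}
Let $\mathcal{T}$ be a family of nonempty subsets of $\{1,\ldots,k\}$, any two of which are nested or disjoint. Let the real variables $X_1,\ldots,X_k$ have finite variances and joint density
\begin{equation*}
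\prod_{i=1}^kf_i(x_i)\prod_{A\in\mathcal{T}}w_A(x_A),
\end{equation*}
where $f_i\geq0$ and each $w_A:\R\to(0,\infty]$ is log-convex. Then
\begin{equation}\label{many}
N(X_1+\cdots+X_k)\geq N(X_1)+\cdots+N(X_k).
\end{equation}
\end{corollary}

\begin{proof}
We use induction on $k$. For $k\geq2$, let $B$ be a maximal member of $\mathcal{T}$ among those different from the full set, or a singleton if there is none. Let $C$ be its complement. Every member of $\mathcal{T}$ other than the full set lies in $B$ or in $C$. Hence $(X_B,X_C)$ has a density $f(s)g(t)w(s+t)$ with $w$ log-convex. This density is log-supermodular, so
\begin{equation*}
N(X_B+X_C)\geq N(X_B)+N(X_C).
\end{equation*}
The marginal density of $(X_i)_{i\in B}$ again has the stated form. Indeed, its additional factor $\int g(t)\,w(x_B+t)\,\mathrm{d}t$ is log-convex in $x_B$ by H\"older's inequality. The same holds for $C$, which completes the induction.
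\end{proof}

We do not know whether~\eqref{many} holds for every log-supermodular density on $\R^k$ when $k\geq3$.

\appendices
\section{Reduction to Smooth Densities on a Square}\label{A}

Assume~\eqref{epi} on every class $\mathcal{P}_K$, and let $p$ be log-supermodular with finite variances. Put $X_t=X+\sqrt t\,G$ and $Y_t=Y+\sqrt t\,G'$, where $G,G'$ are standard Gaussians independent of each other and of $(X,Y)$. The joint density $p_t$ is smooth and positive.

The Gaussian kernel $k(x,a)=(2\pi t)^{-1/2}e^{-(x-a)^2/2t}$ satisfies~\eqref{lsm}. By the Cauchy--Binet formula,
\begin{multline*}
D_{p_t}(x,x';y,y')=\int_{a<a',\,b<b'}D_k(x,x';a,a')\\
\times D_p(a,a';b,b')\,D_k(y,y';b,b')\geq0 .
\end{multline*}
So the normalized restriction of $p_t$ to $[-R,R]^2$ belongs to $\mathcal{P}_K$ with $K=p_t$, and it satisfies~\eqref{epi}.

Let $T$ be one of $X_t$, $Y_t$, $X_t+Y_t$. Its density $q$ is bounded. Since $T$ has finite variance, $\sqrt q$ is integrable by the Cauchy--Schwarz inequality. The unnormalized density $q_R$ of $T$ on the event $\{|X_t|,|Y_t|\leq R\}$ increases to $q$, and $|q_R\log q_R|\leq C\sqrt q$ with $C$ independent of $R$. By dominated convergence, the three entropies converge as $R\to\infty$. Thus
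\begin{equation*}
N(S+\sqrt{2t}\,G)\geq N(X_t)+N(Y_t)\geq N(X)+N(Y),
\end{equation*}
since adding independent noise does not decrease entropy. Finally, $\limsup_{t\downarrow0}h(S+\sqrt{2t}\,G)\leq h(S)$, because the second moments converge and the divergence from a fixed Gaussian is weakly lower semicontinuous. This proves~\eqref{epi} for $p$.\hfill\qedsymbol

\section{Examples}\label{B}

As before, $\gamma$ is the standard Gaussian density.

\emph{Stam's inequality fails.} The density $2\gamma(x)\gamma(y)\mathbf{1}\{xy>0\}$ is log-supermodular. Its marginals are standard Gaussian, with Fisher informations $J(X)=J(Y)=1$. However,
\begin{equation*}
p_S(s)=2\int_0^{|s|}\gamma(x)\,\gamma(|s|-x)\,\mathrm{d}x\sim|s|/\pi
\end{equation*}
and $|p_S'(s)|\to1/\pi$ as $s\to0$. Hence $J(S)=\infty$, and $1/J(S)\geq1/J(X)+1/J(Y)$ is violated.

\emph{Near equality with strong dependence.} For $a>0$ and a probability vector $w=(w_0,w_1)$ with positive entries, let
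\begin{equation*}
p(x,y)=w_0\gamma(x)\gamma(y)+w_1\gamma(x-a)\gamma(y-a).
\end{equation*}
This is $\gamma(x)\gamma(y)$ times a log-convex function of $x+y$, so it is log-supermodular. As $a\to\infty$, each of $h(X),h(Y),h(S)$ tends to its value for independent standard Gaussians plus the entropy of $w$. The ratio of the two sides of~\eqref{epi} therefore tends to one, and so does the correlation.

\emph{Young's inequality fails.} For $1<q<2$ and $2/q=1+1/r$, the sharp Young inequality for independent variables reads
\begin{equation*}
\|p_S\|_r\leq\frac{\|\gamma*\gamma\|_r}{\|\gamma\|_q^2}\,\|p_X\|_q\,\|p_Y\|_q .
\end{equation*}
For the preceding mixture, the ratio of the left side to the right side tends to $\|w\|_r/\|w\|_q^2$. If $w_0\neq w_1$, this exceeds one by the strict form of H\"older's inequality.

\emph{Stochastic monotonicity in one direction is not enough.} Let $\theta,\theta'$ be uniform on $\{0,\ldots,4\}$ and $\xi,\xi'$ uniform on $[0,1]$, all independent. Put $X=4(\theta+\xi/5)$ and $Y=X/4+5\theta'+\xi'$. Then $Y$ is stochastically increasing in $X$, and
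\begin{equation*}
h(Y)\geq h(\theta+5\theta'+\xi')=\log25 .
\end{equation*}
But $S=5(\theta+\theta')+\xi+\xi'$ lies in a set of length $18$. Thus even $N(S)\geq N(Y)$ fails.

\emph{Marginal entropies cannot be used in Corollary~\ref{vec}.} Let $G_1,\ldots,G_4$ be independent standard Gaussians, $X=(G_1,G_2)$ and $Y=(G_2+\eps G_3,\,G_1+\eps G_4)$. The joint density is log-supermodular on $\R^4$. As $\eps\to0$, $h(X)$ and $h(Y)$ stay bounded, whereas the covariance matrix of $X+Y$ has determinant $(2+\eps^2)^2-4\to0$. Appending independent coordinates gives examples for every $n\geq2$.

\end{document}
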